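\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Distribution Regression with Unbounded Two-Way Effects]{Network and Panel Distribution Regression with Unbounded Effects: Uniform Inference under a Sharp Degree Condition}
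\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper proves a functional central limit theorem for bias corrected distribution regression with two-way fixed effects when the effects are unbounded and need not be consistently estimable. The main requirement is a degree condition: at a threshold with $m$ expected observations in the tail, no sender or receiver accounts for more than order $m^{3/4-\eps}$ of them. The theorem covers coefficients and counterfactual distributions, holds over all thresholds in optimally weighted norms, and needs no smoothness. It allows unit-specific tail indexes, reciprocity, and panels in which one dimension grows almost as the cube of the other. It is accompanied by bootstrap confidence bands that reach far into the tails, and by root-$n$ inference on average effects under a second moment condition. The exponent is sharp: with $\eps=0$ the estimator can have a limiting bias, which we compute.
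\end{abstract}

\maketitle

\section{Introduction}

Distributional effects often matter most where the data are thinnest. In international trade, a small share of the country pairs carries most of the volume, and these pairs are spread very unevenly over exporters and importers. \citet{CFW}, henceforth CFW, estimate distributional effects in such data by fitting a logit model with two-way fixed effects to the indicator $1\{y_{ij}\le y\}$ at each threshold $y$. Their main result is a functional central limit theorem (FCLT) for the bias corrected coefficients and counterfactual distributions. It assumes that the effects are bounded, that the thresholds form a finite set or a bounded interval on which the outcome has a smooth density, and that the two dimensions of the data grow proportionally. These conditions exclude the tails. There the network of exceedances is sparse, and most units may have no exceedance at all, so that their effects have no finite estimate.

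We show that the estimator remains valid in this region, and we find the point at which it stops being valid. Let $m(y)$ be the expected number of observations in the smaller of the two tails defined by $y$. Our key condition is that no single unit accounts for more than order $m(y)^{3/4-\eps}$ of them. The effects need only be bounded on one side. We obtain four results.
\begin{enumerate}
\item The estimators of the coefficients and counterfactual distributions are linear in the scores up to a relative error $m(y)^{-\eps}$, simultaneously at all thresholds where $m(y)$ exceeds a large constant. Expected degrees may tend to zero.
\item The FCLT and its multiplier bootstrap version hold over any set of thresholds, including $\mathbb{R}$, with every weight function allowed for the ordinary empirical process. They also hold in shrinking tail regions.
\item Studentized uniform bands have asymptotically exact coverage down to tails with a polylogarithmic number of observations. Average effects are asymptotically normal without bounded support.
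\item The FCLT is false when $\eps=0$.
\end{enumerate}
The results are new in the center of the distribution as well. There the degree condition lets the panel dimensions $I$ and $J$ satisfy $J^{1/a}\le I\le J^{a}$ for any $a<3$, and no density is needed. We also allow arbitrary dependence between $y_{ij}$ and $y_{ji}$, for which CFW propose a bootstrap but give no theorem.

The usual proof expands the estimator around the true effects, which is impossible when they cannot be estimated. We expand instead around the random point at which each effect is fitted from its own row or column, with all other parameters known. This point can be far from the truth, but it is uniformly close to the estimator. Uniformity over thresholds comes from monotonicity: because conditional distribution functions increase in $y$, the coefficients and influence functions are automatically regular in $y$.

\medskip\noindent\textbf{Literature review.}
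Distribution regression is due to \citet{FP}, and \citet{CFM} develop its use for counterfactual analysis. The estimator, bias formulas and bootstrap studied here are those of CFW, who build on \citet{FW}. For a single binary outcome, bias corrections in dense networks are given by \citet{Graham}, \citet{Dzemski} and \citet{Hughes}. \citet{YJFL} let the effects diverge slowly, and \citet{YLZ} treat coefficients and partial effects by penalized likelihood. \citet{CS} allow much more general missing data than we do, under proportional growth. The rate $I=o(J^3)$ is familiar from one-way panels \citep{HN}. Higher order corrections, which change the estimator, are developed by \citet{BJW} and \citet{BDPW}.

The closest work on sparse thresholds is \citet{Szini}, who applies the conditional likelihood of \citet{Charbonneau} and \citet{Jochmans} to distribution regression. That theory covers the coefficients at finitely many thresholds. In a network of $n$ pairs with comparable degrees it requires $m(y)/n^{3/4}\to\infty$. It does not deliver counterfactual distributions, because the effects are conditioned out. We show that counterfactual distributions do not require a dense network.

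Several ideas behind the proof come from elsewhere. In a thin tail the logit model is close to a Poisson model, whose slope has no incidental parameter bias \citep{FW}. That functionals of a scaled matrix can be accurate when its individual margins are not is known in entropic optimal transport \citep{RS}. Lemma \ref{l:inv} is a version, for arbitrary degrees, of the diagonal approximations to the inverse Hessian in \citet{SY} and \citet{FW}. The weight functions are those of \citet{Chibisov} and \citet{OReilly}.

\medskip\noindent\textbf{Plan of the paper.}
Section \ref{s:model} sets out the model and Section \ref{s:est} the estimators. Section \ref{s:theory} states the results. The Appendix derives them from five lemmas, which are proved in the Supplementary Appendix.

\medskip\noindent\textbf{Notation.}
We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The generic constant $C$ depends only on the constants in Assumption \ref{a} and on the number of covariates. A dot in a subscript denotes summation over that index. For a function $f$ on a set $\mA$, $\osc_\mA f=\sup_{y,y'\in\mA}\|f(y)-f(y')\|$. Probabilities and expectations are outer ones where necessary.

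\section{Model and Parameters of Interest}\label{s:model}

\subsection{Distribution Regression Model with Unobserved Effects}
The data are outcomes $y_{ij}\in\mathbb{R}$ and covariates $x_{ij}\in\mathbb{R}^{d_x}$ for the cells $(i,j)$ of a set $\mD\subseteq\{1,\dots,I\}\times\{1,\dots,J\}$, and $n=|\mD|$. We call $i$ a row and $j$ a column. All statements are conditional on the covariates and the unobserved effects. On an arbitrary set of thresholds $\mY\subseteq\mathbb{R}$,
\begin{equation}\label{model}
\Pr(y_{ij}\le y)=\Lambda_{ij}(y):=\Lambda\big(x_{ij}'\beta(y)+\alpha_i(y)+\gamma_j(y)\big),
\end{equation}
where $\Lambda$ is the logistic distribution function. The effects may be infinite, so supports may differ across units. Everything except $d_x$ may vary with $n$. Write $\theta=(\beta,\alpha,\gamma)$, and let
\[
H(y)=\frac1n\sum_{\mD}\Lambda_{ij}(y),\qquad m(y)=n\min\{H(y),1-H(y)\}.
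\]

\subsection{Estimands}
For $k\in\{0,1\}$, let $x_{ij,k}$ be the covariate vector with the treatment set to its $k$th counterfactual level. Let $\Lambda_{ij,k}(y)$ be \eqref{model} evaluated at $x_{ij,k}$. The counterfactual distributions and quantiles are
\[
F_k(y)=\frac1n\sum_{\mD}\Lambda_{ij,k}(y),\qquad Q_k(\tau)=\inf\{y\in\mY:F_k(y)\ge\tau\}\wedge\sup\mY,
\]
and the quantile effect is $Q_1-Q_0$. When $\mY=\mathbb{R}$, the average effect is $\mu_1-\mu_0$, where $\mu_k=\int[1\{y\ge0\}-F_k(y)]\,dy$. We collect the targets in $\vartheta(y)=(\beta(y)',F_0(y),F_1(y))'$.

\section{Fixed Effects Estimation and Uniform Inference}\label{s:est}

\subsection{Fixed Effects Distribution Regression Estimator}
At each $y$, set aside every row and column on which $1\{y_{ij}\le y\}$ is constant, as is usual in practice. In these cells the fitted probabilities, factual and counterfactual, are set equal to the indicator. On the other cells, maximize the logit likelihood over $\theta$. Substituting the fitted values into the definitions gives $\wh\vartheta(y)$.

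\subsection{Incidental Parameter Problem and Bias Corrections}
We suppress $y$. Let $\Lambda^{(l)}_{ij}$ and $\Lambda^{(l)}_{ij,k}$ be the $l$th derivative of $\Lambda$ at the factual and counterfactual index. Rows and columns with infinite effects are omitted from the following formulas. Consider least squares projection on row and column dummies with weights $\Lambda^{(1)}_{ij}$. Let $\wt x_{ij}$ be the residual of $x_{ij}$, and $\Psi_{ij,k}$ the fitted value of $\Lambda^{(1)}_{ij,k}/\Lambda^{(1)}_{ij}$. Put
\[
W=\frac1n\sum\Lambda^{(1)}_{ij}\wt x_{ij}\wt x_{ij}',\qquad
\partial_\beta F_k=\frac1n\sum\Lambda^{(1)}_{ij,k}(\wt x_{ij}+x_{ij,k}-x_{ij})',
\]
\[
\Xi_{ij}=\begin{pmatrix}W^{-1}\wt x_{ij}\\ \Psi_{ij,0}+\partial_\beta F_0W^{-1}\wt x_{ij}\\ \Psi_{ij,1}+\partial_\beta F_1W^{-1}\wt x_{ij}\end{pmatrix},\qquad
\Upsilon_{ij}=\begin{pmatrix}0\\ \Lambda^{(2)}_{ij,0}\\ \Lambda^{(2)}_{ij,1}\end{pmatrix}-\Xi_{ij}\Lambda^{(2)}_{ij}.
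\]
The leading bias found by CFW is $B/n$, and their score is $\psi_{ij}$, where
\[
B=\frac12\sum_i\frac{\Upsilon_{i\cdot}}{\Lambda^{(1)}_{i\cdot}}+\frac12\sum_j\frac{\Upsilon_{\cdot j}}{\Lambda^{(1)}_{\cdot j}},\qquad
\psi_{ij}=\frac1n\,\Xi_{ij}\big(1\{y_{ij}\le y\}-\Lambda_{ij}\big).
\]
Let $\wh B$ and $\wh\psi_{ij}$ be the plug-in versions, computed on the retained cells. Scores are zero on omitted cells. The bias corrected estimator is
\[
\wt\vartheta(y)=(\wt\beta(y)',\wt F_0(y),\wt F_1(y))'=\wh\vartheta(y)-\wh B(y)/n.
\]

\subsection{Uniform Inference}
The cells are partitioned into known clusters $g$. The leading cases are single cells and reciprocal pairs $\{(i,j),(j,i)\}$. A subscript $g$ denotes a sum over the cluster. The standard error of coordinate $\ell$ is $\wh\sigma_\ell(y)=(\sum_g\wh\psi_{g,\ell}(y)^2)^{1/2}$. A bootstrap draw of the estimation error is $\sum_g\omega_g\wh\psi_g(y)$, where the $\omega_g$ are independent $N(0,1)$ variables, independent of the data.

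At the most extreme thresholds the logit fit may fail, so a default is needed. Let $\wh H$ be the empirical distribution function and $N(y)=n\min\{\wh H(y),1-\wh H(y)\}$. We set $\wt\vartheta=(0',\wh H,\wh H)'$ and $\wh\psi_{ij}=0$ in two cases:
\begin{itemize}
\item the likelihood has no maximizer that is unique up to the location of the effects;
\item a coordinate of $\wt\beta$ or of $n(\wt F_k-\wh H)$, or a standard error of $\wt\beta$ or of $n\wt F_k$, exceeds $N(y)^2$ in absolute value.
\end{itemize}
This rule has no tuning parameter. By Theorem \ref{t:lin}, it acts only where $m(y)=O_P(1)$.

\section{Asymptotic Theory}\label{s:theory}

\begin{assumption}[Sampling and Model Conditions]\label{a}
There are constants $C_0\ge1$ and $\eps\in(0,1/12]$, not depending on $n$, such that the following hold.
\begin{itemize}
\item[(i)] Sampling: Outcomes are independent across clusters. Each cluster has at most $C_0$ cells, and they lie in distinct rows and distinct columns.
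\item[(ii)] Model: Equation \eqref{model} holds on $\mY$, and $\|x_{ij}\|$, $\|x_{ij,k}\|$ and $\|\beta(y)\|$ are at most $C_0$.
\item[(iii)] One-sided bounds: For some $y_0$, all $\alpha_i(y)$ and $\gamma_j(y)$ lie in $[-\infty,C_0]$ when $y<y_0$, and in $[-C_0,\infty]$ when $y\ge y_0$.
\item[(iv)] Degrees: For all $i$, $j$ and $y\in\mY$,
\[
\max\{\Lambda^{(1)}_{i\cdot}(y),\Lambda^{(1)}_{\cdot j}(y)\}\le C_0\,m(y)^{3/4-\eps}.
\]
\item[(v)] Missing data: Each row and each column lacks at most $C_0$ cells.
\item[(vi)] Non-collinearity: If $m(y)\ge C_0$, the smallest eigenvalue of $nW(y)$ is at least $m(y)/C_0$.
\end{itemize}
\end{assumption}

\begin{remark}[Assumption \ref{a}]
The bound $\eps\le1/12$ is only a normalization, since (iv) weakens as $\eps$ falls. Suppose that $\alpha_i(y)+\gamma_j(y)$ stays within a bounded distance of a common intercept, which may diverge. Then (iii) holds after a normalization, and (vi) reduces to the unweighted non-collinearity condition of CFW. The degrees are $O(m/(I\wedge J))$, so (iv) holds if $I\vee J\lesssim(I\wedge J)^a$ for some $a<3$. In particular, the assumptions of CFW, together with the bound on $\beta(y)$ that their proofs use, imply Assumption \ref{a}.

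Much more heterogeneity is allowed. For $y>0$ take $\alpha_i(y)=(1+i/I)\log y$ and $\gamma_j(y)=(1+j/J)\log y$, with $I=J$ and constant $\beta$. Each unit then has its own Pareto tail index. Part (iii) holds with $y_0=1$. Part (iv) holds because no unit has a share of the tail above $O(\log n/\sqrt n)$ when $m(y)\ge1$.
\end{remark}

\subsection{Uniform Expansion of the Estimators}
Let $S(y)$ be the diagonal matrix that multiplies the coordinates of $\beta$ by $m(y)$ and those of $(F_0,F_1)$ by $n$. The scaled estimation error and its bootstrap version are
\[
Z(y)=S(y)\big[\wt\vartheta(y)-\vartheta(y)\big],\qquad Z^*(y)=S(y)\sum_g\omega_g\wh\psi_g(y).
\]
Let $m_0$ be a sufficiently large constant, depending only on $C_0$, $\eps$ and $d_x$. Put $\zeta_{ij}(y)=S(y)\psi_{ij}(y)$ if $m(y)\ge m_0$, and $\zeta_{ij}(y)=0$ otherwise. Define
\[
L(y)=\sum_g\zeta_g(y),\qquad L^*(y)=\sum_g\omega_g\zeta_g(y).
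\]
The $\zeta_{ij}$ turn out to be bounded, and $L(y)$ has variance $O(m(y))$.

\begin{theorem}[Uniform Linearization]\label{t:lin}
Let Assumption \ref{a} hold and let $M\ge m_0$. With probability at least $1-C/M$, the following holds at every $y\in\mY$ with $m(y)\ge M$. The default is not used,
\[
\big\|S(\wh\vartheta-\vartheta-B/n)-L\big\|+\|Z-L\|+\|Z^*-L^*\|\le m(y)^{1/2-\eps},
\]
and $|S_{\ell\ell}^2\wh\sigma_\ell^2-\Var L_\ell|\le m(y)^{1-\eps}$ for each $\ell$. Moreover, uniformly over all $y\in\mY$,
\begin{equation}\label{global}
\|Z(y)-L(y)\|+\|Z^*(y)-L^*(y)\|\le O_P(1)\min\{m(y),m(y)^{1/2-\eps}\}.
\end{equation}
\end{theorem}

\subsection{Asymptotic Distribution of the Bias Corrected Estimator}
Let $\GG$ be a separable centered Gaussian process with the covariance function of $L$. Let $q:(0,1]\to(0,\infty)$ be nondecreasing with
\begin{equation}\label{COR}
\int_0^1t^{-1}\exp\{-a\,q(t)^2/t\}\,dt<\infty\quad\text{for every }a>0.
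\end{equation}
Examples are $q(t)=t^b$ with $0\le b<1/2$.

\begin{theorem}[Weighted FCLT]\label{t:fclt}
Let Assumption \ref{a} hold and let $M_n\to\infty$. Put
\[
\mY_n=\{y\in\mY:0<m(y)\le M_n\},\qquad w_n(y)=\sqrt{M_n}\,q\big(m(y)/M_n\big).
\]
Then $\sup_{\mY_n}\|Z-L\|/w_n\to_P0$, and
\[
\sup_h\big|\Ep h(Z/w_n)-\Ep h(\GG/w_n)\big|\to0,\qquad
\sup_h\big|\Ep_\omega h(Z^*/w_n)-\Ep h(\GG/w_n)\big|\to_P0.
\]
Here $h$ ranges over the $1$-Lipschitz maps from $\ell^\infty(\mY_n)^{d_x+2}$ to $[-1,1]$, and $\Ep_\omega$ is expectation given the data.
\end{theorem}

\begin{remark}[Comparison with CFW]
With $M_n=n$ and $q\equiv1$, the theorem gives the distribution of $\sqrt n(\wt F_k-F_k)$ in the supremum norm over all of $\mY$. With $M_n=o(n)$ it describes the tail process on its own scale. No convergence of covariances is assumed. Under the assumptions of CFW, $m(y)\asymp n$, and either $\mY$ is finite or $H$ is Lipschitz uniformly in $n$. Then $\GG/\sqrt n$ is tight by Lemma \ref{l:osc}. If the covariances converge, as CFW assume, their Theorems 1 and 2 follow from ours, with variances estimated from the scores.
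\end{remark}

\begin{remark}[Optimality of the weights]
If $x_{ij,k}=x_{ij}$, the likelihood equations give $\wt F_k=\wh H$. For independent and identically distributed continuous outcomes, \eqref{COR} is the necessary and sufficient condition for weighted convergence of the empirical process \citep{OReilly}. Estimating $I+J$ unknown functions therefore costs nothing in the class of admissible weights.
\end{remark}

\subsection{Uniform Confidence Bands and Bootstrap}

\begin{theorem}[Studentized Bands]\label{t:band}
Let Assumption \ref{a} hold and $n\to\infty$. Fix a nonempty set of coordinates $\ell$ and a nonempty deterministic set $\mY_n\subseteq\{y\in\mY:m(y)\ge(\log n)^{2/\eps}\}$. Suppose that $\Var L_\ell(y)\gtrsim m(y)$ on $\mY_n$, which is automatic when the clusters are single cells. For $p\in(0,1)$, let $\wh t(p)$ be the conditional $p$-quantile of $\sup_{\ell,\,y\in\mY_n}|\sum_g\omega_g\wh\psi_{g,\ell}(y)|/\wh\sigma_\ell(y)$. Then
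\[
\Pr\big(|\wt\vartheta_\ell(y)-\vartheta_\ell(y)|\le\wh t(p)\,\wh\sigma_\ell(y)\text{ for all }\ell\text{ and }y\in\mY_n\big)\to p.
\]
\end{theorem}

Taking left inverses reverses inequalities between functions. As in \citet{CFMW}, a joint band for $F_0$ and $F_1$ therefore gives bands for $Q_0$, $Q_1$ and $Q_1-Q_0$, defined relative to $\mY_n$, with asymptotic coverage at least $p$. For continuous outcomes with $\mY=\mathbb{R}$, the quantile indexes covered extend to within $O((\log n)^{2/\eps}/n)$ of zero and one.

\subsection{Average Effect}
Let $\wt\mu_k=\int[1\{y\ge0\}-\wt F_k(y)]\,dy$, $\wt\mu=(\wt\mu_0,\wt\mu_1)'$ and $\mu=(\mu_0,\mu_1)'$. A subscript $F$ selects the last two coordinates of a process.

\begin{corollary}[CLT for Average Effects]\label{c:avg}
Let Assumption \ref{a} hold with $\mY=\mathbb{R}$ and $\theta(\cdot)$ measurable, and let $n\to\infty$. Suppose that
\[
e(K):=\sup_n\frac1n\sum_\mD\Ep\big[y_{ij}^21\{|y_{ij}|>K\}\big]\to0\quad\text{as }K\to\infty.
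\]
Then $\sqrt n(\wt\mu-\mu)=-n^{-1/2}\int L_F(y)\,dy+o_P(1)$, and the leading term has a bounded covariance matrix $\Sigma_n$. The bounded Lipschitz distance between the law of $\sqrt n(\wt\mu-\mu)$ and $N(0,\Sigma_n)$ tends to zero. The same holds in probability for the conditional law of $n^{-1/2}\int Z^*_F(y)\,dy$.
\end{corollary}

CFW require bounded support for this result. Second moments cannot be dispensed with, since the sample mean is a special case of $\wt\mu_k$.

\subsection{Sharpness of the Degree Condition}

\begin{theorem}[Failure at the Exponent $3/4$]\label{t:sharp}
For every scalar $\beta\ne0$ there is a sequence of models with independent outcomes, one threshold and $m\to\infty$, which satisfies Assumption \ref{a} except that $\eps=0$, and in which
\[
\sqrt m\,(\wt\beta-\beta)\to_dN\big(-\tanh^3\beta,\ \cosh^2\beta\big).
\]
\end{theorem}

The limit is not centered, so Theorem \ref{t:fclt} fails. This is a statement about the estimator of CFW. It does not rule out other estimators beyond the exponent $3/4$.

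\section{Conclusion}
Fixed effects distribution regression does not need consistent estimates of the effects. It needs the observations in each tail to be spread over enough units, and the exponent $3/4$ says how many are enough. We have kept the logistic link, correct specification, and bounded covariates and coefficients. The last restriction means that the effects may change the tail index but the covariates may not. Removing it, and studying the bands numerically in small samples, are left open.

\appendix

\section{Proofs of Main Text Results}

Call $y\in\mY$ a \emph{lower} threshold if $y<y_0$. The other thresholds become lower ones if we replace the indicators by $1\{y_{ij}>y\}$, change the sign of $\theta$ and reverse the order of the line. All bounds are therefore proved for lower thresholds only. At such a threshold write
\[
p_{ij}=\Lambda_{ij},\quad v_{ij}=\Lambda^{(1)}_{ij},\quad p^k_{ij}=\Lambda_{ij,k},\quad v^k_{ij}=\Lambda^{(1)}_{ij,k},\quad\rho_i=p_{i\cdot},\quad\kappa_j=p_{\cdot j}.
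\]
By parts (ii) and (iii) of Assumption \ref{a}, $1-p_{ij}\gtrsim1$. Hence $p_{ij}\asymp v_{ij}\asymp p^k_{ij}\asymp v^k_{ij}$ and $\sum p_{ij}=nH\asymp m$. Rows and columns with effect $-\infty$ almost surely contain only zeros and are omitted.

An event has \emph{overwhelming probability} if, for every $D$, it fails with probability at most $C_Dm^{-D}$. Following \citet{EKY}, we write $U\prec V$ or $U=O_\prec(V)$ if, for every $a>0$, $|U|\le m^aV$ with overwhelming probability. The constants are uniform in $y$ and $n$. When $U$ and $V$ carry row or column indexes, the inequality is simultaneous over these indexes.

\subsection{Technical Lemmas}
In Lemmas \ref{l:prod} and \ref{l:point}--\ref{l:osc}, Assumption \ref{a} holds and all thresholds are lower thresholds with $m\ge m_0$.

\begin{lemma}[Product Form]\label{l:prod}
We have $p_{ij}\asymp\rho_i\kappa_j/m$ on $\mD$, and $\max_i\rho_i\,\max_j\kappa_j\lesssim m$.
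\end{lemma}

A \emph{block} is the product of a set of rows and a set of columns. A \emph{direction} on a block is a parameter increment $h=(h_\beta,u,w)$, with index $h_{ij}=x_{ij}'h_\beta+u_i+w_j$. Its norm is $\|h\|=\|h_\beta\|+\max|u_i+w_j|$, where the maximum is over all pairs in the block. We normalize locations so that $\max|u_i|+\max|w_j|\lesssim\|h\|$. Sums over a block run over its observed cells.

\begin{lemma}[Inverse Hessian]\label{l:inv}
Let Assumption \ref{a}(v) hold, let the $x_{ij}$ be bounded, and let $m$ be large. On a block, take weights $\nu_{ij}\asymp R_iR'_j/m$, where $0<R_i,R'_j\lesssim m^{3/4}$ and $\sum R_i\asymp\sum R'_j\asymp m$. For a direction $h$ put
\[
e_i=\sum_j\nu_{ij}h_{ij},\qquad e'_j=\sum_i\nu_{ij}h_{ij},\qquad E=\frac1m\Big(\sum_i|e_i|+\sum_j|e'_j|\Big).
\]
\begin{itemize}
\item[(i)] If $h_\beta=0$, then $|u_i+w_j|\lesssim|e_i|/R_i+|e'_j|/R'_j+E$ for all pairs in the block.
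\end{itemize}
Suppose also that the residuals $x^\nu_{ij}$ of $x_{ij}$ from the $\nu$-weighted projection on dummies satisfy $\lambda_{\min}(\sum\nu_{ij}x^\nu_{ij}x^{\nu\prime}_{ij})\gtrsim m$.
\begin{itemize}
\item[(ii)] Add $\|\sum\nu_{ij}x_{ij}h_{ij}\|/m$ to $E$. Then the bound in (i) holds for every $h$, and $\|h_\beta\|\lesssim E$. In particular, the $\nu$-weighted projection $\Pi$ on the directions satisfies $\|\Pi z\|\lesssim\max|z_{ij}|$.
\item[(iii)] Suppose that $\nu_{ij}=\Lambda^{(1)}(\pi^\circ_{ij})$, where $\pi^\circ$ is the index of a parameter $\theta^\circ$. Let $Y$ be a binary array and $d=\|\Pi[(Y-\Lambda(\pi^\circ))/\nu]\|$. If $d$ is below a small constant, the logit likelihood of $Y$ on the block has a maximizer, unique up to location, within $2d$ of $\theta^\circ$.
\end{itemize}
\end{lemma}

From now on fix one coordinate of $S\vartheta$. It has the form
\[
T(\theta)=\lambda'\beta+\iota\sum\Lambda(x_{ij,k}'\beta+\alpha_i+\gamma_j),
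\]
where either $\iota=0$ and $\lambda$ is $m(y)$ times a unit vector, or $\iota=1$ and $\lambda=0$. Let $\xi_{ij}$ and $\mB$ be the corresponding coordinates of $S\Xi_{ij}/n$ and $SB/n$. We use $\zeta_{ij}=\xi_{ij}(1\{y_{ij}\le y\}-p_{ij})$ and $L$ for this coordinate too. The array $\xi$ is the direction that solves
\begin{equation}\label{riesz}
\sum v_{ij}\xi_{ij}h_{ij}=\nabla T(\theta)h\quad\text{for all directions }h.
\end{equation}
This is checked separately for $h_{ij}=u_i+w_j$ and for $h_{ij}=\wt x_{ij}'h_\beta$. By Lemmas \ref{l:prod} and \ref{l:inv}, $\|\xi\|\lesssim1$ and $\|\wt x_{ij}\|\lesssim1$. By \eqref{riesz}, the row and column sums of $\xi v-\iota v^k$ vanish. Since $\Lambda^{(2)}=\Lambda^{(1)}(1-2\Lambda)$, it follows that
\begin{equation}\label{bias}
\mB=\sum_i\frac{\chi_{i\cdot}}{v_{i\cdot}}+\sum_j\frac{\chi_{\cdot j}}{v_{\cdot j}},\qquad\chi_{ij}=\xi_{ij}p_{ij}v_{ij}-\iota p^k_{ij}v^k_{ij}.
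\end{equation}
The plug-in quantities $\wh\xi$ and $\wh\mB$ satisfy \eqref{riesz} and \eqref{bias} at $\wh\theta$, on the retained block.

\begin{lemma}[Expansion at One Threshold]\label{l:point}
Compute the estimators, without the default rule, from any array obtained from $(1\{y_{ij}\le y\})$ by turning at most $2C_0$ ones into zeros. Simultaneously over these arrays, the maximizer $\wh\theta$ exists and is unique with overwhelming probability, and
\[
|T(\wh\theta)-T(\theta)-\mB-L|+|\wh\mB-\mB|+\Big(\sum(\wh\zeta_{ij}-\zeta_{ij})^2\Big)^{1/2}\prec m^{1/2-2\eps}.
\]
\end{lemma}

For a set of thresholds $\mA$, let $\Delta(\mA)=n\osc_\mA H$. By monotonicity, $\Delta(\mA)=\sum\osc_\mA p_{ij}$.

\begin{lemma}[Regularity from Monotonicity]\label{l:inc}
If $y<y'$, then $\|\beta(y')-\beta(y)\|\lesssim\Delta(\{y,y'\})/m(y')$. For every $\mA$,
\[
\sum\Ep\osc_\mA\zeta_{ij}+\osc_\mA(nF_k)+\osc_\mA\mB+\osc_\mA\Var L\lesssim\Delta(\mA).
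\]
\end{lemma}

\begin{lemma}[Oscillation of Score Sums]\label{l:osc}
Let $U$ be $L$, $L^*$ or $\GG$. If $\Delta\ge\Delta(\mA)\vee1$ and $1\le x\le\sqrt\Delta$, then
\[
\Pr\big(\osc_\mA U>C\sqrt{\Delta x}\big)\le Ce^{-x}.
\]
If also $m\le\Delta$ on $\mA$, the same bound holds for $\sup_\mA|U|$.
\end{lemma}

\subsection{Proofs of Main Text Theorems}

\begin{proof}[\bf Proof of Theorem \ref{t:lin}]
\emph{Part 1: thresholds with $m\ge M$.} Summing over dyadic ranges, it is enough to treat $\{y:M\le m(y)<2M\}$ with failure probability $O(1/M)$, for large $M$. Split this set into $O(M^2)$ classes with $\Delta\le1/M$, by taking preimages of intervals under $nH$. In each class choose $y^+$ such that $nH(y^+)$ is within $M^{-3}$ of its supremum over the class.

Say that a cluster switches on a set if one of its indicators is not constant there. The switching probabilities on $\mA$ sum to at most $\Delta(\mA)$. In a given class, three or more clusters therefore switch with probability at most $M^{-3}$. Some cluster switches on the part of the class from $y^+$ upward with probability at most $M^{-3}$. Outside an event of probability $O(1/M)$, the array at every $y$ is thus obtained from the array at its $y^+$ by turning at most $2C_0$ ones into zeros.

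The estimators depend on $y$ only through this array, so we can apply Lemma \ref{l:point} at the $O(M^2)$ points $y^+$. It bounds the first two remainders by $O_\prec(M^{1/2-2\eps})$, with $S$, $\vartheta$, $B$ and $L$ evaluated at $y^+$. Given the data, $\sum_g\omega_g(\wh\zeta_g-\zeta_g)$ is normal with variance $O_\prec(M^{1-4\eps})$. The number of modified arrays is $O_\prec(M^{2C_0})$, so a union bound gives the same bound for the third remainder. Bernstein's inequality gives
\[
|L|+|L^*|+\Big|\sum_g\zeta_g^2-\Var L\Big|\prec\sqrt M.
\]
By Cauchy--Schwarz, $\sum_g\wh\zeta_g^2-\Var L\prec M^{1-2\eps}$.

We now move from $y^+$ to $y$. We have $m(y)/m(y^+)=1+O(M^{-2})$. By Lemma \ref{l:inc}, the quantities $m\beta$, $nF_k$, $\mB$ and $\Var L$ change by $O(1)$. By Lemma \ref{l:osc} with $\Delta=M^{1/4}$ and $x=M^{1/8}$, the processes $L$ and $L^*$ change by $O(M^{3/16})$ in all classes, with overwhelming probability. This proves the stated bounds. On the same event $N(y)\asymp M$, and every quantity in the default rule is $O(M)$. Hence the default is not used.

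\emph{Part 2: thresholds with $m<M$, for fixed $M$.} We show that $Z$, $Z^*$, $L$, $L^*$ and $\GG$ are all bounded by $O_P(1)m(y)$, uniformly on this set. Together with Part 1, this gives \eqref{global}.

The last three processes vanish where $m<m_0$ and are $O_P(1)$ on the rest of the set, by Lemma \ref{l:osc}. Let $\bar N$ be the supremum of $n\wh H$ over the set. Then $\Ep\bar N\lesssim M$. For $a>0$, with probability at least $1-Ca$, $\wh H$ vanishes wherever $m\le a$, and then $n\wh H\le\bar Nm/a$ throughout. Hence $N\le n\wh H\le O_P(1)m$ uniformly.

The default rule gives $\|Z\|\lesssim m(1+N^2)+N^2+n\wh H$, as required. At most $\bar N+1$ distinct arrays occur on the set. For each of them, the bootstrap draws for $\beta$ and $nF_k$ are conditionally normal with standard deviation at most $N^2$. This gives the bound for $Z^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:fclt}]
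Since $q$ is monotone, \eqref{COR} implies that $\sum_l\exp\{-a2^lq(2^{-l})^2\}<\infty$ for all $a>0$. Thus $\sqrt t/q(t)$ is bounded and tends to zero with $t$. With $t=m/M_n$,
\[
\frac{\min\{m,m^{1/2-\eps}\}}{w_n}=\min\{m^{1/2},m^{-\eps}\}\frac{\sqrt t}{q(t)}\to0
\]
uniformly on $\mY_n$. By \eqref{global}, we may replace $Z$ and $Z^*$ by $L$ and $L^*$.

Let $U$ be $L$, $L^*$ or $\GG$, and fix $a>0$ and $M\ge m_0$. By Part 2 of the previous proof, $U/w_n\to_P0$ uniformly where $m<M$. Next consider the lower thresholds with $m\ge M$ and $2^{-l}M_n<m\le2^{1-l}M_n$. Apply Lemma \ref{l:osc} with $\Delta=C2^{-l}M_n$ and
\[
x=\min\big\{\sqrt\Delta,\ a^22^lq(2^{-l})^2/C'\big\},
\]
where $C'$ is large. Summing over $l>l_0$, for large $l_0$, the probability that $\|U\|/w_n>a$ somewhere on $\{M\le m\le2^{-l_0}M_n\}$ is at most
\[
C/M+C\sum_{l>l_0}\exp\{-a^22^lq(2^{-l})^2/C'\}.
\]
This is small when $M$ and $l_0$ are large.

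On the rest of $\mY_n$ we have $w_n\ge q(2^{-l_0})\sqrt{M_n}$. Split each side of $y_0$ into $O(K)$ classes with $\Delta\le M_n/K$, and pick one point in each. By Lemma \ref{l:osc} with $x=2\log K$, for large $n$ the oscillation of $U/\sqrt{M_n}$ is $O(\sqrt{\log K/K})$ in every class, with probability $1-O(1/K)$.

Up to an error that is arbitrarily small in probability, $U/w_n$ is therefore a Lipschitz function of the $O(K)$ values of $U/\sqrt{M_n}$ at the chosen points. The function is the same for the three processes, and its Lipschitz constant does not depend on $n$. For $L$, this vector has bounded covariance and independent summands of size $O(M_n^{-1/2})$. The Lindeberg theorem, applied along subsequences, gives the first approximation. For $L^*$, the vector is conditionally normal. Each entry of its conditional covariance has the correct mean and variance $O(1/M_n)$, which gives the second approximation.
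\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:band}]
With single-cell clusters, $\Var L=\sum v\xi^2$. For a coefficient this equals $m^2[(nW)^{-1}]_{\ell\ell}\gtrsim m$. For $F_k$ it is at least $(\sum v\xi)^2/\sum v=(\sum v^k)^2/\sum v\gtrsim m$.

Let $M=(\log n)^{2/\eps}\ge(\log n)^{24}$. Split $\mY_n$ into $O(n)$ classes, each on one side of $y_0$ and with $\Delta\le1$. Pick a point in each. Let $t_n$ and $t_n^*$ be the maxima of $|L_\ell|/\sqrt{\Var L_\ell}$ and $|L^*_\ell|/\sqrt{\Var L_\ell}$ over these points and coordinates. By Lemma \ref{l:osc} with $x=3\log n$, both maxima are $O_P(\sqrt{\log n})$, and $L$ and $L^*$ oscillate by $O_P(\log^{3/2}n)$ within classes. Now use Lemma \ref{l:inc} and Theorem \ref{t:lin}, noting that $M^{-\eps}=\log^{-2}n$. The maximal $t$-statistic and its bootstrap version differ from $t_n$ and $t_n^*$ by $O_P(\log^{-3/2}n)$.

We use three published bounds for centered vectors of dimension $d\ge2$.
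\begin{itemize}
\item[(a)] If a sum of $n'$ independent vectors with entries bounded by $b$ has unit variances, its rectangle probabilities are within $C(b^2\log^7(dn'))^{1/6}$ of those of the normal vector with the same covariance \citep[Proposition 2.1]{CCK17}.
\item[(b)] If one normal vector has unit variances, and the covariances of another differ from its covariances by at most $a$, then their maxima have Kolmogorov distance at most $Ca^{1/3}(1\vee\log(d/a))^{2/3}$ \citep[Theorem 2]{CCK15}.
\item[(c)] The maximum of a normal vector with unit variances falls in any given interval of length $a$ with probability at most $Ca\sqrt{\log d}$ \citep[Theorem 3]{CCK15}.
\end{itemize}
Include both signs of each coordinate, so that $d=O(n)$ and $b=O(M^{-1/2})$. By Bernstein's inequality, the conditional covariances behind $t_n^*$ are within $O_P(\sqrt{\log n/M})$ of the true ones. By (a) and (b), the law of $t_n$ and the conditional law of $t_n^*$ approach that of the same normal maximum in Kolmogorov distance. By (c), errors of order $\log^{-3/2}n$ do not change this. The normal maximum has a continuous distribution, so the coverage tends to $p$.
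\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:avg}]
For $|y|>K$ we have $m(y)\le ne(K)/y^2$. Since $\min\{u^{-2},u^{-1+2\eps}\}$ is integrable on $(0,\infty)$,
\[
\int\min\{m,m^{1/2-\eps}\}\,dy\lesssim Kn^{1/2-\eps}+\sqrt{ne(K)}.
\]
The left side is thus $o(\sqrt n)$. By \eqref{global}, we may replace $Z_F$ and $Z_F^*$ by $L_F$ and $L_F^*$ in the integrals. Because $\xi$ is bounded, $\int|\zeta_{ij}|\,dy\lesssim|y_{ij}|+\Ep|y_{ij}|$. The squares of the independent centered variables $\int\zeta_g\,dy$ are therefore uniformly integrable on average. The Lindeberg theorem gives the first approximation. The weak law of large numbers, applied to the conditional covariance, gives the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:sharp}]
Let $J\to\infty$ be even, $I=J^{10}$, and $x_{ij}=x_{ij,k}=(-1)^{i+j}$, with no missing cells. The outcomes are binary and $\mY=\{0\}$. Let $p_{ij}=\Lambda(\alpha+\beta x_{ij})$, with $\alpha$ chosen so that $m=J^4$. Then $\rho_i=J^{-6}$ and $\kappa_j=m^{3/4}$, and Assumption \ref{a} holds with $\eps=0$.

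Put $Y_{ij}=1\{y_{ij}\le0\}$ and $e=J^{-3/2}\sqrt{\log J}$. With probability tending to one, no row contains two ones, since $I\rho_i^2\to0$. The column sums are $J^3(1+O_P(e))$, uniformly. For signs $s$ and $t$, let $N_{st}$ be the number of ones with $(-1)^i=s$ and $(-1)^j=t$. These counts are independent binomials with means $m(1+st\tanh\beta)/4+o(1)$.

Let $P=(1+\tanh\beta)/J$ and $Q=(1-\tanh\beta)/J$. On the retained rows, take $\theta^\circ$ with probabilities $P$ where $x_{ij}=1$ and $Q$ where $x_{ij}=-1$. Its row residuals are zero, its column residuals are $O_P(eJ^3)$, and its covariate residual is $O_P(\sqrt m)$. By Lemma \ref{l:inv}, $\wh\theta$ exists and $\|\wh\theta-\theta^\circ\|=O_P(e)$.

The likelihood equations match the four counts $N_{st}$. The average fitted probability on block $(s,t)$ is therefore $\bar p_{st}=2N_{st}/(JN_{s\cdot})$. The fitted index varies by $O_P(e)$ within a block, so its average there is $\Lambda^{-1}(\bar p_{st})+O_P(e^2)$. The contrast of the four averages removes the effects and gives
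\[
\wh\beta=\frac14\sum_{s,t}st\log N_{st}+\frac12\log\frac{1-Q}{1-P}+O_P(e^2+e/J).
\]
The remainder is $o_P(m^{-1/2})$. By the delta method, $\sqrt m(\frac14\sum st\log N_{st}-\beta)\to_dN(0,\cosh^2\beta)$.

Let $V_P=P(1-P)$ and $V_Q=Q(1-Q)$. By Lemma \ref{l:inv}(i), the estimated covariate residual is $x_{ij}-(V_P-V_Q)/(V_P+V_Q)+O_P(e)$. Each retained row contributes $2JV_PV_Q/(V_P+V_Q)+O_P(e)$ to $n\wh W$. In \eqref{bias}, it contributes $2V_PV_Q(P-Q)/(V_P+V_Q)^2+O_P(e/J)$ to the sum that multiplies $m(n\wh W)^{-1}$. All columns together contribute $O_P(1)$ to that sum. Hence
\[
\wh\beta-\wt\beta=\frac{P-Q}{J(V_P+V_Q)}+o_P(m^{-1/2}),
\]
and the default is not used, with probability tending to one. Finally, $J=2/(P+Q)$, so a Taylor expansion gives
\[
\frac12\log\frac{1-Q}{1-P}-\frac{P-Q}{J(V_P+V_Q)}=-\frac{(P-Q)^3}{4(P+Q)}+O(J^{-3})=-\frac{\tanh^3\beta}{\sqrt m}+O(J^{-3}).\qedhere
\]
\end{proof}

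\section*{Supplementary Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{proof}[\bf Proof of Lemma \ref{l:prod}]
We have $p_{ij}\asymp e^{\alpha_i+\gamma_j}$. Let $A=\sum e^{\alpha_i}$ and $\Gamma=\sum e^{\gamma_j}$, and let $\Gamma_i$ be the part of $\Gamma$ from columns observed in row $i$. The other columns have total $\kappa_j$ of order at most $m^{3/4}$, so $m\lesssim A\Gamma_i$. Since $\rho_i\asymp e^{\alpha_i}\Gamma_i$, we get $e^{\alpha_i}/A\lesssim\rho_i/m\lesssim m^{-1/4}$. Likewise $e^{\gamma_j}/\Gamma\lesssim m^{-1/4}$. Dropping $C_0$ terms thus leaves at least half of $A$ or $\Gamma$. Therefore $\rho_i\asymp e^{\alpha_i}\Gamma$, $\kappa_j\asymp e^{\gamma_j}A$ and $m\asymp A\Gamma$. It follows that $\rho_i\kappa_j/m\asymp e^{\alpha_i+\gamma_j}\lesssim1$ for all pairs, observed or not.
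\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:inv}]
(i) We have $\nu_{i\cdot}\asymp R_i$ and $\nu_{\cdot j}\asymp R'_j$. Define stochastic matrices by $P_{ij}=\nu_{ij}/\nu_{i\cdot}$ and $Q_{ji}=\nu_{ij}/\nu_{\cdot j}$. On observed cells, $P_{ij}\asymp R'_j/m$ and $Q_{ji}\asymp R_i/m$. Put $z=Pw$. Then
\[
u_i=e_i/\nu_{i\cdot}-z_i,\qquad w_j=e'_j/\nu_{\cdot j}-(Qu)_j=e'_j/\nu_{\cdot j}+(Qz)_j+O(E).
\]
Applying $P$ gives $z=PQz+O(E)$, entrywise. Any two rows share all but $2C_0$ columns, so $\sum_j\min\{P_{ij},P_{i'j}\}\ge c$ for a constant $c>0$. Thus $P$ contracts oscillations by the factor $1-c$, and $\osc z\lesssim E$. Hence $(Qz)_j-z_i=O(E)$, which proves (i).

(ii) By (i), $x_{ij}-x^\nu_{ij}=u^x_i+w^x_j$ with bounded $u^x$ and $w^x$. The identity
\[
\Big(\sum\nu x^\nu x^{\nu\prime}\Big)h_\beta=\sum\nu x^\nu h=\sum\nu xh-\sum_iu^x_ie_i-\sum_jw^x_je'_j
\]
bounds $h_\beta$. The array $h_{ij}-x^{\nu\prime}_{ij}h_\beta$ is additive and has the same $e_i$ and $e'_j$ as $h$, so (i) applies to it. For $h=\Pi z$, the weighted sums of $h$ equal those of $z$.

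(iii) The map $h\mapsto\Pi[\{Y-\Lambda(\pi^\circ+h)\}/\nu+h]$ is continuous. By (ii) and Taylor's theorem, its value has norm at most $d+C\|h\|^2$ when $\|h\|\le1$. For small $d$ it maps the ball of radius $2d$ into itself, and Brouwer's theorem gives a fixed point. A fixed point solves the likelihood equations. Uniqueness follows from strict concavity.
\end{proof}

\subsection*{Intermediate results for the proof of Lemma \ref{l:point}}
Transposing if necessary, assume that $\max\rho_i\le\max\kappa_j$. Put
\[
\eta=\max\{\max_j\kappa_j/m,\ m^{-1/2}\},\qquad\eta'=\frac1{m\eta},\qquad\delta=\sqrt{m\eta}+m\eta^2.
\]
In a dense panel with $I\ge J$, $\eta\asymp1/J$ and $\eta'\asymp1/I$. By Lemma \ref{l:prod} and Assumption \ref{a}(iv),
\begin{equation}\label{sizes}
\eta'\le m^{-1/2}\le\eta\lesssim m^{-1/4-\eps},\qquad p_{ij}\lesssim\eta\rho_i\lesssim1,\qquad p_{ij}\lesssim\eta'\kappa_j\lesssim1.
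\end{equation}
Since $\eps\le1/12$, we have $\delta\lesssim m^{1/2-2\eps}$.

Let $Y$ be any of the arrays in Lemma \ref{l:point}. All bounds below are simultaneous over these arrays. Write
\[
r_i=Y_{i\cdot},\qquad c_j=Y_{\cdot j},\qquad s_i=r_i-\rho_i,\qquad t_j=c_j-\kappa_j.
\]
A row or column is \emph{active} if it contains a one. The letter $K$, with any indexes, denotes bounded deterministic coefficients that may change from line to line. Only boundedly many such arrays are used. Relations $\lesssim$ and $\asymp$ between random quantities hold with overwhelming probability.

\begin{lemma}[Concentration]\label{s:conc}
The following bounds hold, as do their column versions with $\eta'$ in place of $\eta$.
\begin{itemize}
\item[(i)] $s_i^2\prec1+\rho_i$, \ $s_i^2\prec r_i+\rho_i$, \ and $\sum s_i^2\prec m$.
\item[(ii)] A linear form $\sum K_{ij}(Y_{ij}-p_{ij})$ is $O_\prec(\sqrt m)$. If one such form $U_i$ is given for each row, then $U_i\prec\sqrt m$ over active rows, and $\sum_i(r_i+\rho_i)|U_i|^l\prec m^{1+l/2}$ for $l=1,2$.
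\item[(iii)] $\sum K_{ij}s_it_j\prec m$.
\item[(iv)] $\sum_i[K_i\eta(s_i^2-v_{i\cdot})+K'_i\eta^2s_i^3]\prec\sqrt{m\eta}+m\eta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $Y$ be the unmodified array. Rosenthal's inequality over clusters gives $\Ep|U_i|^l\lesssim m^{l/2}$ for each fixed $l$. The same holds given $Y_{ij}=1$, because the cluster of $(i,j)$ contributes $O(1)$ to $U_i$. Hence $\Ep\sum_i(r_i+\rho_i)|U_i|^l\lesssim m^{1+l/2}$ for every $l$. Markov's and H\"older's inequalities give (ii). In particular, $\sum r_i\asymp m$.

The cells of one row are independent, so $\Ep s_i^{2l}\lesssim\rho_i(1+\rho_i)^l$. Since $\sum\rho_i\asymp m$, a union bound gives the first claim in (i). It implies the second: this is clear if $r_i\ge1$, and if $r_i=0$ it forces $|s_i|=\rho_i\prec1$. Summing gives the third.

For (iii) and (iv) we use \citet[Theorem 2]{BBLM}. If $U$ is a function of independent variables, and $U^{(g)}$ is its value when the $g$th is redrawn, then for $l\ge2$
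\[
\Ep|U-\Ep U|^l\le C_l\,\Ep V^{l/2},\qquad V=\sum_g\Ep\big[(U-U^{(g)})^2\mid\text{original variables}\big].
\]
Suppose that flipping cell $(i,j)$, in any array within $C_0$ cells of $Y$, changes $U$ by at most $D_{ij}$. A redraw flips that cell with probability at most $Y_{ij}+p_{ij}$, so $V\lesssim\sum(Y_{ij}+p_{ij})D_{ij}^2$. In both applications $V$ is bounded by a fixed power of $m+\sum Y_{ij}$, whose moments are polynomial in $m$. A bound $V\prec z$ with deterministic $z\ge1$ then yields $U-\Ep U\prec\sqrt z$.

In (iii), only covariances within clusters enter the mean, which is $O(m)$. Also $D_{ij}\lesssim1+|\sum_{j'}K_{ij'}t_{j'}|+|\sum_{i'}K_{i'j}s_{i'}|$, so $V\prec m^2$ by (ii). In (iv), $\Ep s_i^2=v_{i\cdot}$ and $|\Ep s_i^3|\le\rho_i$, so the mean is $O(m\eta^2)$. Also $D_{ij}\lesssim\eta(1+|s_i|)+\eta^2s_i^2\prec\sqrt\eta$, so $V\prec m\eta$.

Now turn boundedly many ones into zeros. The sets of active rows and columns can only shrink, and each $s_i$, $t_j$ and linear form changes by $O(1)$. The sums in (iii) and (iv) change by $O(m)$ and $O_\prec(\sqrt\eta)$. All the bounds persist.
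\end{proof}

In particular, $r_i+s_i^2\prec1/\eta$ and $c_j+t_j^2\prec m\eta$. The rest of the proof of Lemma \ref{l:point} is deterministic, given Lemma \ref{s:conc}.

For $z\ge0$ let
\[
\phi_{ij}(z)=\frac{p_{ij}z}{1+p_{ij}(z-1)}
\]
be the probability obtained when the odds are multiplied by $z$. Define $\phi^k_{ij}$ from $p^k_{ij}$ in the same way. Call an array of functions $f_{ij}$ \emph{admissible} if $f_{ij}$ is a polynomial in $\phi_{ij}$ plus a polynomial in $\phi^k_{ij}$, with bounded degrees, bounded deterministic coefficients and no constant terms. Then $f_{ij}(0)=0$, and $|f^{(l)}_{ij}|\lesssim p_{ij}^l$ on $[0,\infty)$ for each $l\ge1$. Write $\dot f(z)=zf'(z)$. Since $\dot\phi=\phi(1-\phi)$, the array $\dot f$ is admissible whenever $f$ is.

Define the one-way fits $a_i,b_j\ge0$ by
\[
\phi_{i\cdot}(a_i)=r_i,\qquad\phi_{\cdot j}(b_j)=c_j.
\]
To study them, use the variable $z'=\eta\rho_i(z-1)$. By \eqref{sizes}, $|f_{i\cdot}^{(l)}|\lesssim\eta^{l-1}\rho_i^l$, so $\eta f_{i\cdot}$ has bounded derivatives of each order in $z'$. The derivative of $\eta\phi_{i\cdot}$ is bounded away from zero for $z'\le1$. Since $\eta s_i\prec\sqrt\eta$, the solution $a_i$ exists, and
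\begin{equation}\label{oneway}
\rho_ia_i\asymp r_i,\qquad\rho_i(a_i-1)=K_is_i+O(\eta s_i^2)=O(|s_i|).
\end{equation}
By the inverse function theorem, $\eta f_{i\cdot}(a_i)$ is a function of $\eta s_i$ with bounded derivatives. Hence
\begin{equation}\label{R1}
f_{i\cdot}(a_i)-f_{i\cdot}(1)=K_is_i+O(\eta s_i^2).
\end{equation}
If $f'_{i\cdot}(1)=0$, then also
\begin{equation}\label{R2}
f_{i\cdot}(a_i)-f_{i\cdot}(1)=\frac{f''_{i\cdot}(1)}{2v_{i\cdot}^2}s_i^2+K_i\eta^2s_i^3+O(\eta^3s_i^4),\qquad
|\dot f_{i\cdot}(a_i)|\lesssim\eta r_i|s_i|\prec r_i\sqrt\eta.
\end{equation}
These formulas include the inactive rows, where $a_i=0$. They hold for columns with $\eta'$ in place of $\eta$. By \eqref{oneway} and Lemma \ref{s:conc}, over active rows and active columns respectively,
\begin{equation}\label{forms}
\sum_jK_{ij}\kappa_j(b_j-1)\prec\sqrt m,\qquad\sum_iK_{ij}\rho_i(a_i-1)\prec m\eta.
\end{equation}

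\begin{lemma}[Separation of Rows and Columns]\label{s:sep}
For admissible $f$:
\begin{itemize}
\item[(i)] $\sum_jf_{ij}(a_ib_j)-f_{i\cdot}(a_i)\prec r_im^{-1/2}$, and $\sum_if_{ij}(a_ib_j)-f_{\cdot j}(b_j)\prec c_j\eta$;
\item[(ii)] $\sum[f_{ij}(a_ib_j)-f_{ij}(a_i)-f_{ij}(b_j)+f_{ij}(1)]\prec\sqrt{m\eta}$;
\item[(iii)] $\sum[f_{ij}(a_ib_j)-f_{ij}(1)]\prec m\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both sides vanish for an inactive row. Otherwise use
\[
f_{ij}(a_ib_j)-f_{ij}(a_i)=a_i(b_j-1)f'_{ij}(1)+O\big(r_i(|s_i|\kappa_j|t_j|+r_it_j^2)/m^2\big).
\]
Since $f'_{ij}(1)=K_{ij}\rho_i\kappa_j/m$, the first term sums to $O_\prec(r_im^{-1/2})$ by \eqref{forms}. By Cauchy--Schwarz, $\sum\kappa_j|t_j|\prec m(\max\kappa_j)^{1/2}$. By Lemma \ref{l:prod}, $s_i^2\max\kappa_j\prec m$. The remainder therefore sums to $O_\prec(r_i(m^{-1/2}+r_i/m))$, and $r_i\prec\sqrt m$. For columns, use the second bound in \eqref{forms} and $c_j/m\prec\eta$.

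(ii) The mixed derivative of $f_{ij}(ab)$ in $(a,b)$ is $\dot f_{ij}'(ab)=\dot f_{ij}'(1)+O(p_{ij}^2|ab-1|)$. The summand thus equals
\[
\frac{K_{ij}}m\,\rho_i(a_i-1)\,\kappa_j(b_j-1)+O\Big(\frac{|s_it_j|\,(|s_i|\kappa_j+\rho_i|t_j|+|s_it_j|)}{m^2}\Big).
\]
The remainders sum to $O_\prec(\sqrt{m\eta})$, by the same Cauchy--Schwarz bound. In the main term substitute \eqref{oneway} and its column version. The product of the linear parts gives $O_\prec(1)$ by Lemma \ref{s:conc}(iii). The product of the quadratic parts gives $O_\prec(\eta\eta'm)=O_\prec(1)$. One cross product is at most $C\eta m^{-1}\sum_is_i^2|\sum_jK_{ij}t_j|$. This is $O_\prec(\eta\sqrt m)$, because $s_i^2\prec r_i+\rho_i$ and by Lemma \ref{s:conc}(ii). The other cross product is likewise $O_\prec(\eta'\sqrt m)$.

(iii) Combine (ii), \eqref{R1} and Lemma \ref{s:conc}, and use $\sqrt m\le m\eta$.
\end{proof}

On the active block define $\check\theta=(\beta,\alpha_i+\log a_i,\gamma_j+\log b_j)$. Its probabilities and weights are $\check p_{ij}=\phi_{ij}(a_ib_j)$ and $\check v_{ij}=\dot\phi_{ij}(a_ib_j)$. Both vanish off the block. We have
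\begin{equation}\label{odds}
p_{ij}|a_ib_j-1|\lesssim(|s_i|\kappa_j+\rho_i|t_j|+|s_it_j|)/m\prec\sqrt\eta,
\end{equation}
and therefore
\begin{equation}\label{weights}
\check p_{ij}=p_{ij}a_ib_j(1+O_\prec(\sqrt\eta)),\qquad\check v_{ij}=v_{ij}a_ib_j(1+O_\prec(\sqrt\eta))\asymp r_ic_j/m.
\end{equation}

\begin{lemma}[Location of the Estimator]\label{s:loc}
With overwhelming probability, the retained block is the active block and $\wh\theta$ exists and is unique. Moreover, $\|\wh\theta-\check\theta\|\prec\eta$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{l:inv} with $\nu=\check v$, $R_i=r_i$ and $R'_j=c_j$. To check non-collinearity, take $f_{ij}=\wt x_{ij}\phi_{ij}$, componentwise. The row and column sums of $f'_{ij}(1)$ vanish. By \eqref{R2} and Lemma \ref{s:sep}(i), those of $\check v\wt x$ are $O_\prec(r_i\sqrt\eta)$ and $O_\prec(c_j\sqrt\eta)$. Lemma \ref{l:inv}(i) gives $x^\nu=\wt x+O_\prec(\sqrt\eta)$. Lemma \ref{s:sep}(iii) gives $\sum\check v\wt x\wt x'=nW+O_\prec(m\eta)$. Non-collinearity follows from Assumption \ref{a}(vi).

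By Lemma \ref{s:sep} and Lemma \ref{s:conc}(ii), the row and column sums of $Y-\check p$ are $O_\prec(r_im^{-1/2})$ and $O_\prec(c_j\eta)$, and $\sum x(Y-\check p)\prec m\eta$. Thus $d\prec\eta$ in Lemma \ref{l:inv}(iii). The resulting solution is finite and matches all row and column sums, so no row or column consists only of ones.
\end{proof}

Write $\wh p$, $\wh v$, $\wh p^k$ and $\wh v^k$ for the fitted values. They equal their values at $\check\theta$ up to factors $1+O_\prec(\eta)$. In particular, Lemma \ref{l:inv} also applies with weights $\wh v$.

For a generic parameter $\bar\theta$ with index $\bar\pi$, define
\[
G(\bar\theta)=T(\bar\theta)-\sum\xi_{ij}\Lambda(\bar\pi_{ij}).
\]
At $\check\theta$ and $\wh\theta$ the inactive effects are $-\infty$. By \eqref{riesz}, $\nabla G(\theta)=0$. From now on let $f_{ij}=\iota\phi^k_{ij}-\xi_{ij}\phi_{ij}$. Then $f'_{i\cdot}(1)=f'_{\cdot j}(1)=0$ and $f''_{ij}(1)=2\chi_{ij}$. Put $G_i=\dot f_{i\cdot}(a_i)$. At every point of the segment from $\check\theta$ to $\wh\theta$,
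\begin{equation}\label{grad}
\partial_{\alpha_i}G=G_i+O_\prec(r_i\eta),\qquad G_i\prec r_i\sqrt\eta,\qquad\partial_{\gamma_j}G\prec c_j(\sqrt{\eta'}+\eta),\qquad\partial_\beta G\prec m\eta.
\end{equation}
At $\check\theta$ this follows from \eqref{R2} and Lemma \ref{s:sep}(i) and (iii). Along the segment, the contribution of each cell changes by $O_\prec(\check v_{ij}\eta)$.

Bounding $\nabla G\,h$ term by term for $\|h\|\prec\eta$ would give $m\eta^{3/2}$, which is too large. The next lemma uses cancellation across rows. It is the step that reaches the exponent $3/4$.

\begin{lemma}[Cancellation]\label{s:can}
Let $h$ be a random direction on the active block with $\|h\|\prec\eta$. Suppose that, for an array of the form $z_{ij}=K_{ij}\kappa_jb_j/m$,
\[
\sum_j\check v_{ij}(h_{ij}-z_{ij})\prec r_i(m^{-1/2}+\eta^{3/2}).
\]
Then $\nabla G\,h\prec\delta$, uniformly on the segment from $\check\theta$ to $\wh\theta$.
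\end{lemma}

\begin{proof}
Since $m\eta\sqrt{\eta'}=\sqrt{m\eta}$, \eqref{grad} gives $\nabla G\,h=\sum G_iu_i+O_\prec(\delta)$. Note that $z_{ij}\prec\eta$. Insert \eqref{weights} in the hypothesis and divide by $a_iv_{i\cdot}\asymp r_i$. By \eqref{forms}, $\sum_jv_{ij}b_j/v_{i\cdot}=1+O_\prec(m^{-1/2})$. For active rows we obtain
\[
u_i=\sum_j\frac{v_{ij}b_j}{v_{i\cdot}}\,(z_{ij}-w_j-x_{ij}'h_\beta)+O_\prec(m^{-1/2}+\eta^{3/2}).
\]
As $\sum|G_i|\prec m\sqrt\eta$, the remainder contributes $O_\prec(\delta)$ to $\sum G_iu_i$.

We have $v_{ij}b_j/v_{i\cdot}=K_{ij}\kappa_jb_j/m$. The main term is therefore a sum of $d_x+2$ expressions $\sum_jK_{ij}d_j$, where the random factors $d_j\prec\eta c_j/m$ do not depend on $i$. Since $G_i=0$ for inactive rows, we may sum over all rows. By \eqref{R1} applied to $\dot f$, $G_i=K_is_i+O(\eta s_i^2)$. Lemma \ref{s:conc} then gives $\sum_iK_{ij}G_i\prec m\eta$ over active columns. Hence $\sum_jd_j\sum_iK_{ij}G_i\prec m\eta^2$.
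\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:point}]
Existence and uniqueness are in Lemma \ref{s:loc}. Modifying the array changes boundedly many $\zeta_{ij}$ by $O(1)$, so we may compute $\zeta$ and $L$ from $Y$. We show that each of the three terms is $O_\prec(\delta)$.

\emph{Step 1: expansion.} The likelihood equations give $\sum\xi(Y-\wh p)=0$. Hence
\[
T(\wh\theta)-T(\theta)-L=G(\wh\theta)-G(\theta).
\]
For $h=\wh\theta-\check\theta$, the row equations give
\[
\sum_j\check v_{ij}h_{ij}=r_i-\check p_{i\cdot}+O_\prec(r_i\eta^2)\prec r_i(m^{-1/2}+\eta^2).
\]
Lemma \ref{s:can} with $z=0$ shows that $G(\wh\theta)-G(\check\theta)\prec\delta$. By Lemma \ref{s:sep}(ii),
\[
G(\check\theta)-G(\theta)=\sum_i[f_{i\cdot}(a_i)-f_{i\cdot}(1)]+\sum_j[f_{\cdot j}(b_j)-f_{\cdot j}(1)]+O_\prec(\delta).
\]
Apply \eqref{R2} and Lemma \ref{s:conc}(iv), noting that $f''_{i\cdot}(1)/v_{i\cdot}^2=O(\eta)$ and $\sum\eta^3s_i^4\prec m\eta^2$. The row sum equals $\sum_i\chi_{i\cdot}/v_{i\cdot}+O_\prec(\delta)$, and the column sum is treated in the same way. By \eqref{bias}, the total is $\mB+O_\prec(\delta)$.

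\emph{Step 2: estimated scores.} By \eqref{riesz} at $\wh\theta$, for every direction $h$ on the active block,
\begin{equation}\label{xihat}
\sum\wh v_{ij}(\wh\xi_{ij}-\xi_{ij})h_{ij}=\nabla G(\wh\theta)h.
\end{equation}
Lemma \ref{l:inv}(ii) and \eqref{grad} give $\|\wh\xi-\xi\|\prec\sqrt\eta$. Write
\[
\wh\zeta-\zeta=(\wh\xi-\xi)(Y-\wh p)-\xi(\wh p-\check p)-\xi(\check p-p),
\]
where the first two terms vanish off the active block. We have $\sum(Y-\wh p)^2\le2\sum r_i\lesssim m$ and $\sum(\wh p-\check p)^2\prec m\eta^2$. Also $|\check p_{ij}-p_{ij}|\lesssim p_{ij}|a_ib_j-1|$, so the first inequality in \eqref{odds} gives $\sum(\check p-p)^2\prec m\eta$. Hence $\sum(\wh\zeta-\zeta)^2\prec m\eta\le\delta^2$.

\emph{Step 3: estimated bias.} The row part of $\wh\mB$ is
\[
\sum_{i\text{ active}}\frac1{\wh v_{i\cdot}}\sum_j\big(\wh\xi_{ij}\wh p_{ij}\wh v_{ij}-\iota\wh p^k_{ij}\wh v^k_{ij}\big).
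\]
We turn it into the row part of $\mB$ by four replacements, each at a cost of $O_\prec(\delta)$.

First replace $\wh\xi$ by $\xi$. Let $h$ be the $\wh v$-weighted projection of $\wh p_{ij}/\wh v_{i\cdot}$ on the directions. By \eqref{xihat}, the cost is $\nabla G(\wh\theta)h$. By \eqref{weights} and \eqref{forms}, $\wh p_{ij}/\wh v_{i\cdot}=z_{ij}+O_\prec(\eta^{3/2})$, where
\[
z_{ij}=p_{ij}b_j/v_{i\cdot}=K_{ij}\kappa_jb_j/m\prec\eta.
\]
Thus $\|h\|\prec\eta$, and the row equations of the projection give $\sum_j\check v_{ij}(h_{ij}-z_{ij})\prec r_i\eta^{3/2}$. Lemma \ref{s:can} applies.

Second, replace $\wh\theta$ by $\check\theta$, and then $\check v_{i\cdot}$ by $\dot\phi_{i\cdot}(a_i)$. By Lemmas \ref{s:loc} and \ref{s:sep}(i), each term changes by a factor $1+O_\prec(\eta)$. The absolute values of the terms sum to at most $C\sum_i\max_j\check p_{ij}\prec m\eta$. The cost is $O_\prec(m\eta^2)$.

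The numerators are now $\chi_{ij}(a_ib_j)$, where $\chi_{ij}(z)=\xi_{ij}\phi_{ij}(z)\dot\phi_{ij}(z)-\iota\phi^k_{ij}(z)\dot\phi^k_{ij}(z)$. This function has $\chi_{ij}(1)=\chi_{ij}$ and $|\chi'_{ij}(z)|\lesssim p_{ij}^2z$. Third, replace $\chi_{ij}(a_ib_j)$ by $\chi_{ij}(a_i)$, in all columns. The difference is $O(r_i^2|t_j|(\kappa_j+c_j)/m^2)$ and the denominator is of order $r_i$. The cost is $O(\max|t_j|)\prec\sqrt{m\eta}$.

What remains is $\sum_iB_i(a_i)$, where $B_i=\bar f'_{i\cdot}/\phi'_{i\cdot}$ and $\bar f_{ij}=[\xi_{ij}\phi_{ij}^2-\iota(\phi^k_{ij})^2]/2$. Since $B_i(0)=0$, the sum extends to all rows. The array $\bar f$ is admissible, so $B_i$ has bounded derivatives in $z'$ for $z'\le1$. Hence $B_i(a_i)-B_i(1)=K_i\eta s_i+O(\eta^2s_i^2)$. Fourth, replace $a_i$ by $1$, at a cost of $O_\prec(\eta\sqrt m+m\eta^2)$. We arrive at $B_i(1)=\chi_{i\cdot}/v_{i\cdot}$.

For the column part, the absolute values of the terms sum to $O_\prec(m\eta')=O_\prec(1/\eta)$. The first two replacements therefore cost $O_\prec(\eta^{-1/2})$, without any cancellation. The third costs $O(\max|s_i|)\prec\eta^{-1/2}$, and the fourth costs $O_\prec(1)$. Since $\eta^{-1/2}\le\sqrt{m\eta}$, the proof is complete.
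\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:inc}]
Let $y<y'$, $\Delta_{ij}=p_{ij}(y')-p_{ij}(y)\ge0$ and $\Delta=\sum\Delta_{ij}$. On the block where the effects at $y$ are finite, $h=\theta(y')-\theta(y)$ is a direction with $h_{ij}\ge0$. Between the two indexes $\Lambda^{(1)}\gtrsim p_{ij}(y)$, so $v_{ij}(y)h_{ij}\lesssim\Delta_{ij}$. Lemma \ref{l:inv}(ii) gives $\|h_\beta\|\lesssim\Delta/m(y)$. Either $m(y)\asymp m(y')$, or $\Delta\gtrsim m(y')$ and the claim follows from the bound on $\beta$.

In the rest of the proof, quantities without an argument are evaluated at $y'$. The probability $p^k_{ij}$ is a smooth function of $p_{ij}$ and $(x_{ij,k}-x_{ij})'\beta$. The increments of $v_{ij}$, $p^k_{ij}$ and $v^k_{ij}$ are therefore $O(\Delta_{ij}+p_{ij}\Delta/m)$. This bounds the increment of $nF_k$. The increment of $\lambda$ is at most $\Delta$.

Extend $\xi(y)$ to the rows and columns omitted at $y$ by giving them zero effects. This keeps it bounded and almost surely does not change $\zeta(y)$. Subtract the equations \eqref{riesz} at $y$ and $y'$, and apply Lemma \ref{l:inv}(ii) with the weights at $y'$. We get
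\[
|\xi_{ij}(y')-\xi_{ij}(y)|\lesssim d_{ij}:=\frac{\Delta_{i\cdot}}{\rho_i}+\frac{\Delta_{\cdot j}}{\kappa_j}+\frac\Delta m,\qquad\sum p_{ij}d_{ij}\lesssim\Delta.
\]
By monotonicity, the same $d_{ij}$ serves for every threshold $y''$ between $y$ and $y'$. Thus
\[
\sup_{y''}|\zeta_{ij}(y'')-\zeta_{ij}(y')|\lesssim d_{ij}\big(1\{y_{ij}\le y'\}+p_{ij}\big)+1\{y<y_{ij}\le y'\}+\Delta_{ij}.
\]
The expectations sum to $O(\Delta)$. Letting $y$ and $y'$ tend to the ends of $\mA$ gives $\sum\Ep\osc_\mA\zeta_{ij}\lesssim\Delta(\mA)$. The bound for $\Var L=\sum_g\Ep\zeta_g^2$ follows, because the $\zeta_g$ are bounded.

Finally, the increment of $\chi_{ij}$ is $O(p_{ij}(\Delta_{ij}+p_{ij}d_{ij}))$. Also $p_{ij}\lesssim v_{i\cdot}$ and $|\chi_{i\cdot}(y)|\lesssim v_{i\cdot}(y)^2$. The increment of $\chi_{i\cdot}/v_{i\cdot}$ is therefore $O(\sum_j(\Delta_{ij}+p_{ij}d_{ij}))$. Summing over rows, and likewise over columns, bounds the increment of $\mB$.
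\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:osc}]
For $l\ge0$, partition $\mA$ into at most $2^l+1$ classes by taking preimages under $nH$ of nested intervals of length $2^{-l}\Delta$. Choose a point in each class and link it to the point of its parent class. At level zero, link the points to each other.

By Lemma \ref{l:inc}, the increment of $U$ along a link at level $l$ has variance $O(2^{-l}\Delta)$. For $L$ and $L^*$ it is a sum of independent centered terms that are bounded, or bounded multiples of normal variables. By Bernstein's inequality it is
\[
O\big(\sqrt{2^{-l}\Delta(x+l)}+x+l\big),
\]
except with probability $2e^{-x-l}$. Stop at $l_*=\lceil\log_2\Delta\rceil$. Within a final class the oscillation is at most $\sum_g(1+|\omega_g|)\osc\zeta_g$, which has mean $O(1)$ by Lemma \ref{l:inc}. By Bernstein's inequality it is $O(x+l_*)$, except with probability $e^{-x-l_*}$.

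The exceptional probabilities sum to $O(e^{-x})$. The bounds sum to $O(\sqrt{\Delta x}+(x+l_*)(1+l_*))$, which is $O(\sqrt{\Delta x})$ because $x\le\sqrt\Delta$. For $\GG$, the term $x+l$ is absent and the chain is continued indefinitely. If $m\le\Delta$ on $\mA$, the value of $U$ at one point has variance $O(\Delta)$, and one more tail bound gives the claim for the supremum.
\end{proof}

\end{document}
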